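# Globally Optimal Robust Price Optimization with Logarithmically Many Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust price optimization maximizes the worst-case revenue over a confidence region for an estimated demand model. Yabe, Ito and Fujimaki showed that logarithmically many calls of a non-robust solver suffice to come within $\delta$ of a *local* optimum of this problem. We prove that logarithmically many calls suffice, in expectation, for the *global* optimum, on an arbitrary compact set of prices. Our algorithm is deterministic and always correct. The expectation is only over the noise that the model already assumes in the training data. On a finite set of prices, the algorithm finds an exact optimum. We also prove a lower bound for all randomized algorithms. It matches our upper bound in the accuracy, the robustness parameter and a condition number simultaneously, up to a constant factor in any fixed dimension.

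## 1 Introduction

A retailer who sets prices from data first fits a demand model and then optimizes the predicted revenue. In prescriptive price optimization [Ito and Fujimaki, 2016; 2017], the second step is a quadratic program, usually over a finite grid of prices. Since the fitted model contains estimation error, the predicted revenue of its optimizer tends to be too high.

[Yabe *et al.*, 2017] addressed this by optimizing against a matrix normal confidence region of radius $\lambda$. Their main theorem (Theorem 8 there) reduces the robust problem to $O(\log(\lambda l/\delta))$ non-robust ones, where $l$ bounds the scale of the features. The value of the output is at most $\delta$ worse than that of some local optimum.

This guarantee is global when the robust objective is convex, but it can be weak otherwise. On a finite grid, every price vector is a local optimum. Standard methods for low-rank concave minimization give global guarantees, but their bounds are polynomial in $1/\delta$, with $\delta^{-1/2}$ as the classical rate for a one-parameter search (see Section 5).

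This paper makes two contributions. First, we give an algorithm that always returns a globally $\delta$-optimal price vector, and whose expected number of oracle calls is

$$O\left(1+K\log\left(1+\frac{\mathbf E[l]\sqrt{\lambda/\delta}}{K}\right)\right),\qquad K=1+\sqrt{\lambda\bigl(\kappa+\sqrt N\log(e\kappa)\bigr)}$$

(Theorem 6). Here $N$ is the number of features. The condition number $\kappa$ depends neither on the true demand coefficients nor on the overall noise level. No convexity or growth condition is assumed: we show that the estimation error itself makes the robust objective grow quadratically away from its minimizer. For well-conditioned linear demand with $M$ products and $L$ price levels, the exact optimum among the $L^M$ strategies is found with $O((1+\sqrt\lambda)M^{1/4}\log^{3/2}(LM))$ calls in expectation.

Second, we prove a lower bound of the same form, with $\sqrt{\lambda\kappa}$ in place of $K$, for $\lambda\ge1$ (Theorem 7). It holds even for algorithms that submit arbitrary quadratic objectives and fail with a small constant probability. It also shows that a global guarantee free of $\kappa$ requires order $\delta^{-1/2}$ calls.

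## 2 Problem Settings

### 2.1 Robust Quadratic Price Optimization

We use the model of [Yabe *et al.*, 2017]. Let $\mathcal X\subseteq\mathbf R^M$ be a nonempty compact set of price vectors. Let $v(x)\in\mathbf R^N$ be a continuous feature vector whose first $M$ entries are $x$. At fixed training prices $x_1,\dots,x_D$ we observe

$$y_d=A^*v(x_d)+\varepsilon_d,$$

where the $\varepsilon_d\sim\mathcal N(0,\Sigma^*)$ are independent. The matrix $W:=\sum_dv(x_d)v(x_d)^\top$ is assumed invertible. If the training prices are random and independent of the noise, our results apply conditionally on them.

Let $\hat A$ be the least squares estimator, and let $\hat\Sigma$ be the residual covariance with normalization $1/D$. A matrix is *standard Gaussian* if its entries are independent $\mathcal N(0,1)$ variables. By the distribution theory of least squares [Anderson, 2003, Section 8.2], we may write

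$$\hat A=A^*+\Sigma^{*1/2}U_0W^{-1/2},\qquad \hat\Sigma=\tfrac1D\,\Sigma^{*1/2}HH^\top\Sigma^{*1/2},\tag{1}$$

where $U_0\in\mathbf R^{M\times N}$ and $H\in\mathbf R^{M\times(D-N)}$ are independent and standard Gaussian.

Let $\hat Q\in\mathbf R^{N\times N}$ be $-\hat A$ padded with zero rows. Put

$$q(x):=v(x)^\top\hat Qv(x),\quad a(x):=\hat\Sigma^{1/2}x,\quad b(x):=W^{-1/2}v(x),\quad s(x):=\|a(x)\|\|b(x)\|.$$

For $\lambda>0$, the negated worst-case revenue over the region $\{\hat A+\hat\Sigma^{1/2}UW^{-1/2}:\|U\|_F\le\lambda\}$ is

$$f(x)=q(x)+\lambda s(x)\tag{2}$$

[Yabe *et al.*, 2017, Lemma 3]. We wish to minimize $f$, and we write $f^*:=\min_{\mathcal X}f$. Our oracle is the one in Assumption 6 of that paper.

**Assumption 1.** Given $Q'$ with $Q'+Q'^\top\succeq\hat Q+\hat Q^\top$, one oracle call returns a minimizer of $v(x)^\top Q'v(x)$ over $\mathcal X$.

### 2.2 Complexity Parameters

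The scale and the relative accuracy are measured by

$$l:=\max_{x\in\mathcal X}\max\{\|a(x)\|,\|b(x)\|\},\qquad R:=l\sqrt{\lambda/\delta}.$$

This $l$ is no larger than the quantity of the same name in [Yabe *et al.*, 2017]. For $\Sigma\succeq0$, define

$$\tau(\Sigma):=\Bigl(\sum_{d}x_d^\top\Sigma x_d\Bigr)^{1/2},\qquad \kappa(\Sigma):=\tau(\Sigma)\max_{x\in\mathcal X}\frac{\|b(x)\|}{\|\Sigma^{1/2}x\|},$$

with $\kappa(\Sigma):=\infty$ if a denominator vanishes. The matrix $T_\Sigma:=\Sigma^{1/2}(I_M\ \ 0)W^{1/2}$ satisfies

$$\Sigma^{1/2}x=T_\Sigma b(x),\qquad\|T_\Sigma\|_F=\tau(\Sigma),\tag{3}$$

so $\kappa(\Sigma)\ge1$. We abbreviate $\kappa:=\kappa(\Sigma^*)$, $\hat\kappa:=\kappa(\hat\Sigma)$ and $\hat\tau:=\tau(\hat\Sigma)$. The number $\kappa$ is not random. It is finite whenever $\Sigma^*\succ0$ and $0\notin\mathcal X$. Finally, let

$$\chi(z):=z+2\sqrt N\log(ez),\qquad K:=1+\sqrt{\lambda\bigl(\kappa+\sqrt N\log(e\kappa)\bigr)},\qquad\Phi(G,R):=G\log(1+R/G).$$

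The function $\Phi$ is nondecreasing in each argument and is at most $R$. It is jointly concave, being the perspective of $\log(1+\cdot)$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Implied constants are absolute, except in Section 6.

## 3 Growth Created by Estimation Error

### 3.1 Quadratic Growth under a Gaussian Perturbation

In this subsection, fix $\hat\Sigma$ with $\hat\kappa<\infty$. Then $a$ and $b$ do not vanish on $\mathcal X$. Define

$$t(x):=\log\frac{\|b(x)\|}{\|a(x)\|},\qquad B(x):=\frac{a(x)b(x)^\top}{s(x)},\qquad\Psi(z):=e^z-1-z,$$

and the nonnegative divergence

$$\Delta(x,y):=\Psi\bigl(t(y)-t(x)\bigr)+\tfrac12\|B(x)-B(y)\|_F^2.$$

Our algorithm will search over the value of $t$. The next lemma shows that a Gaussian perturbation confines near-optimal points to a short range of $t$. Its proof adapts the contact-set argument behind the Alexandrov–Bakelman–Pucci estimate [Caffarelli and Cabré, 1995].

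**Lemma 2.** *Let $c:\mathcal X\to\mathbf R$ be continuous, let $U\in\mathbf R^{M\times N}$ be standard Gaussian, and let $F_U(x):=c(x)+a(x)^\top Ub(x)$. For every $\theta>0$, with probability at least $1-2\theta\chi(\hat\kappa)$, there is $y\in\mathcal X$ such that*

$$F_U(x)-F_U(y)\ge\theta s(x)\Delta(x,y)\quad\text{for all }x\in\mathcal X.\tag{4}$$

*Proof.* Write $\chi=\chi(\hat\kappa)$. We may assume $\theta\chi\le1$. Let $\bar T:=T_{\hat\Sigma}/\hat\tau$. By (3), $\|\bar T\|_F=\|B(x)\|_F=1$ and

$$u(x):=\langle\bar T,B(x)\rangle=e^{-t(x)}/\hat\tau\in[1/\hat\kappa,1].\tag{5}$$

Define

$$h(x):=-s(x)\log u(x),\qquad Z_y:=(1-\log u(y))B(y)-\bar T/u(y).$$

Since $1-\langle B(x),B(y)\rangle=\frac12\|B(x)-B(y)\|_F^2$, we have

$$\begin{aligned}h(x)-s(x)\langle Z_y,B(x)\rangle&=s(x)\left[\frac{u(x)}{u(y)}-1-\log\frac{u(x)}{u(y)}+\frac{1-\log u(y)}2\|B(x)-B(y)\|_F^2\right]\\&\ge s(x)\Delta(x,y).\end{aligned}\tag{6}$$

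The left side vanishes at $x=y$. By (5), $\|Z_y\|_F\le\chi$. Also, $B(y)$ has rank one, so $|\langle U,B(y)\rangle|\le\|U\|$. The standard bound $\mathbf E\|U\|\le\sqrt M+\sqrt N\le 2\sqrt N$ then gives

$$\mathbf E\sup_y|\langle U,Z_y\rangle|\le\log(e\hat\kappa)\,\mathbf E\|U\|+\hat\kappa\,\mathbf E|\langle U,\bar T\rangle|\le\chi.\tag{7}$$

Suppose first that $\mathcal X$ is finite, and fix an order on it. Let $Y(U)$ be the first minimizer of $F_U-\theta h$, and let $C_y:=\{U:Y(U)=y\}$. For $U\in C_y$ and $U'=U-\theta Z_y$,

$$F_{U'}(x)-F_{U'}(y)=\bigl[(F_U-\theta h)(x)-(F_U-\theta h)(y)\bigr]+\theta\bigl[h(x)-s(x)\langle Z_y,B(x)\rangle\bigr].$$

The first bracket is nonnegative, and it is positive if $x$ precedes $y$. By (6), the matrix $U'$ satisfies (4), and $y$ is the first minimizer of $F_{U'}$. The translates $C_y-\theta Z_y$ are therefore pairwise disjoint subsets of the event in question. Translating the Gaussian density on each of them, we find that this event has probability at least

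$$\mathbf E\exp\Bigl(\theta\langle U,Z_{Y(U)}\rangle-\tfrac{\theta^2}2\|Z_{Y(U)}\|_F^2\Bigr)\ge1-\theta\chi-\tfrac12\theta^2\chi^2\ge1-2\theta\chi.$$

Here we used $e^z\ge1+z$ and (7).

For general $\mathcal X$, take increasing finite subsets $\mathcal X_j$ with dense union. The argument applies to each of them with the same $\chi$. With probability at least $1-2\theta\chi$, there are then infinitely many $j$ for which (4) holds on $\mathcal X_j$ with some $y_j$. By continuity, any limit point of these $y_j$ satisfies (4) on $\mathcal X$. The set of $U$ admitting such a point is closed by compactness, and hence measurable. □

### 3.2 Probabilistic Guarantee for the Robust Objective

When $\hat\kappa<\infty$, let $G$ be the least number in $[1,\infty)$ for which some $x^*\in\mathcal X$ satisfies

$$f(x)-f(x^*)\ge\frac{\lambda}{G^2}\,s(x)\Delta(x,x^*)\quad\text{for all }x\in\mathcal X.\tag{8}$$

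If any such number exists, a least one exists by compactness, and $x^*$ is a global minimizer. Otherwise put $G:=\infty$.

**Proposition 3.** *Suppose $\kappa<\infty$ and $D\ge3N+2$. Then $\hat\kappa<\infty$ almost surely, and for all $z\ge1$ and $\zeta\in(0,1]$,*

$$P(G>z)=O(K^2/z^2),\qquad\mathbf E\,G=O(K),\qquad\mathbf E\bigl[G\log(e\hat\kappa/\zeta)\bigr]=O\bigl(K\log(e\kappa/\zeta)\bigr).$$

*Proof.* Let $\sigma_{\max}$ and $\sigma_{\min}$ be the extreme singular values of $H$ in (1). Put $\rho:=\sigma_{\max}/\sqrt D$ and $\nu:=\sigma_{\max}/\sigma_{\min}$. Then

$$(\rho/\nu)^2\,\Sigma^*\preceq\hat\Sigma\preceq\rho^2\Sigma^*.$$

It follows that $\hat\kappa\le\nu\kappa$ and $\chi(\hat\kappa)\le\nu\chi(\kappa)$.

We use two facts about an $m\times n$ standard Gaussian matrix, valid for all $z>0$:

- $P(\sigma_{\max}\ge\sqrt m+\sqrt n+z)\le e^{-z^2/2}$ [Davidson and Szarek, 2001, Theorem II.13].
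- If $n\ge m\ge2$, then $P\bigl(\sigma_{\min}^{-1}\ge ze\sqrt n/(n-m+1)\bigr)\le z^{-(n-m+1)}$ [Halko *et al.*, 2011, Proposition A.3].

In our case $n=D-N\ge\max\{2N+2,\,2D/3\}$. The first fact gives $\mathbf E\rho^4=O(1)$. We apply the second with $m=\max\{M,2\}\le n/2$, noting that an added row can only decrease $\sigma_{\min}$. Since $n-m+1\ge\max\{3,n/2\}$, it gives $\mathbf E(\nu/\rho)^2=D\,\mathbf E\sigma_{\min}^{-2}=O(1)$. By the Cauchy–Schwarz inequality,

$$\mathbf E\,\nu=O(1),\qquad\mathbf E[\rho\nu]=O(1).\tag{9}$$

Now condition on $H$. The matrix $\hat A$ has the same distribution as

$$A^*+\Bigl(-\rho^{-1}\hat\Sigma^{1/2}U+(\Sigma^*-\rho^{-2}\hat\Sigma)^{1/2}U_1\Bigr)W^{-1/2},$$

where $U$ and $U_1$ are independent and standard Gaussian. Indeed, the columns of the matrix in parentheses are independent with law $\mathcal N(0,\Sigma^*)$. If we also condition on $U_1$, then $\rho f(x)=c(x)+a(x)^\top Ub(x)$ for a fixed continuous $c$. Lemma 2 with $\theta=\rho\lambda/z^2$ yields

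$$P(G>z\mid H)\le2\rho\nu\lambda\chi(\kappa)/z^2\qquad(z\ge1).$$

Integrating the minimum of this bound and $1$ gives $\mathbf E[G\mid H]=O\bigl(K(1+\sqrt{\rho\nu})\bigr)$. The first two claims follow from (9). For the third, use (9) together with $\log(e\hat\kappa/\zeta)\le2\sqrt\nu\log(e\kappa/\zeta)$ and $\sqrt\nu+\nu\sqrt\rho\le2\nu+\rho\nu$. □

## 4 Algorithms

### 4.1 Tractable Lower Bounds

[Yabe *et al.*, 2017] bound $s$ from above by tangents. We bound it from below by secants. Extend $t$ by setting $t(x)=\infty$ if only $a(x)$ vanishes, $t(x)=-\infty$ if only $b(x)$ vanishes, and $t(x)=0$ if both vanish.

For a bounded interval $I=[t_1,t_2]$ of length $|I|>0$, let

$$g_I(x):=q(x)+\lambda\frac{e^{t_1+t_2}\|a(x)\|^2+\|b(x)\|^2}{e^{t_1}+e^{t_2}}.$$

For half-lines we take limits:

$$g_{[t_1,\infty]}:=q+\lambda e^{t_1}\|a\|^2,\qquad g_{[-\infty,t_2]}:=q+\lambda e^{-t_2}\|b\|^2.$$

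In each case $g_I-q$ is a positive semidefinite quadratic form in $v(x)$. One oracle call therefore gives a minimizer $x_I$ of $g_I$.

**Lemma 4.** *If $t(x)\in I$, then $g_I(x)\le f(x)$. If $g_I(x)<f(x)$, then $s(x)>0$, the value $t(x)$ is finite and interior to $I$, and*

$$f(x)-g_I(x)\le\lambda s(x)\min\{1,|I|^2/8\}.$$

*Proof.* If $s(x)=0$, then $g_I(x)\ge q(x)=f(x)$, with equality when $t(x)\in I$.

If $s(x)>0$, write $t=t(x)$, so that $\|a(x)\|^2=s(x)e^{-t}$ and $\|b(x)\|^2=s(x)e^t$. For the three types of interval, the ratio $(g_I(x)-q(x))/(\lambda s(x))$ equals

$$\frac{\cosh(t-(t_1+t_2)/2)}{\cosh(|I|/2)},\qquad e^{t_1-t},\qquad e^{t-t_2},$$

respectively. Each is positive, is at most $1$ exactly on $I$, and is less than $1$ exactly on the interior of $I$. The first is at least $1/\cosh(|I|/2)\ge e^{-|I|^2/8}\ge1-|I|^2/8$. □

### 4.2 Lower Bound Minimization Algorithm

Algorithm 1 is a best-first branch-and-bound method of the kind introduced by [Falk and Soland, 1969]. It needs no knowledge of $l$, $\kappa$ or $\Sigma^*$.

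> **Algorithm 1** Secant Search
>
> **Require:** tolerance $\delta\ge0$, center $t_0\in\mathbf R$.
>
> 1. Set $\mathcal P\leftarrow\{[-\infty,t_0],[t_0,\infty]\}$. Compute $x_I$ whenever an interval $I$ enters $\mathcal P$.
> 2. Select $I\in\mathcal P$ with the least value $g_I(x_I)$.
> 3. If $f(x_I)-g_I(x_I)\le\delta$, output $x_I$ and stop.
> 4. Otherwise *split* $I$. If $I$ is a half-line, cut off a unit interval at its finite end. If $I$ is bounded, cut it at its midpoint and at $t(x_I)$.
> 5. Replace $I$ in $\mathcal P$ by its pieces, and return to Step 2.

**Proposition 5.** *Any output $x$ of Algorithm 1 satisfies $f(x)\le f^*+\delta$. For every split interval $I$, we have $s(x_I)>0$, the value $t(x_I)$ is interior to $I$, and*

$$\max\{\delta,\ f(x_I)-f^*\}\le\lambda s(x_I)\min\{1,|I|^2/8\}.\tag{10}$$

*Proof.* The intervals in $\mathcal P$ cover $[-\infty,\infty]$, so one of them contains the $t$-value of a global minimizer. By Lemma 4, the selected interval satisfies $g_I(x_I)\le f^*$. This proves the first claim. If $I$ is split, then $f(x_I)-g_I(x_I)$ exceeds $\delta$ and is at least $f(x_I)-f^*$. Lemma 4 gives the rest. □

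### 4.3 Convergence Analysis

We call a finite set $\mathcal X$ *$\zeta$-separated*, for $\zeta\in(0,1]$, if

$$|b(x)^\top b(y)|\le(1-\zeta^2)\|b(x)\|\|b(y)\|\quad\text{for all distinct }x,y\in\mathcal X.$$

If $v$ includes an intercept, every finite set is $\zeta$-separated for some $\zeta$. The following is our main result.

**Theorem 6.** *Suppose that Assumption 1 holds.*

1. *Let $\delta>0$ and $t_0=0$. For every training sample, Algorithm 1 outputs $x\in\mathcal X$ with $f(x)\le f^*+\delta$ after $O(1+R)$ oracle calls.*
2. *If in addition $\kappa<\infty$ and $D\ge3N+2$, then for every $A^*$ the expected number of calls is*
$$O\left(1+K\log\left(1+\frac{\mathbf E R}{K}\right)\right).$$
*For each $\beta\in(0,1)$, the number of calls is $O(1+\Phi(K/\sqrt\beta,R))$ with probability at least $1-\beta$.*
3. *Suppose that $\kappa<\infty$, that $D\ge3N+2$, and that $\mathcal X$ is finite and $\zeta$-separated. With $\delta=0$ and $t_0=-\log\hat\tau$, Algorithm 1 outputs an exact global minimizer after $O(K\log(e\kappa/\zeta))$ calls in expectation.*

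*Proof.* Correctness follows from Proposition 5. The initialization uses two calls and each split uses at most three, so it suffices to count splits.

Every bounded interval created has length at most $1$. Say that it has *level* $k\ge0$ if its length lies in $(2^{-k-1},2^{-k}]$. Let $n_k$ be the number of split intervals of level $k$. Each piece of a bounded interval has at most half its length, so split intervals of the same level have disjoint interiors. Hence, if their values $t(x_I)$ all lie in a segment of length $\ell$, then

$$n_k\le2+2^{k+1}\ell.\tag{11}$$

*Part 1.* We have $s(x)\le l^2e^{-|t(x)|}$. If $R\le1$, then $f-g_I\le\lambda l^2\le\delta$ and nothing is split. Assume $R>1$.

By (10), a half-line $[j,\infty]$ or $[-\infty,-j]$ is split only if $j\le2\log R$. There are thus at most $2+4\log R$ splits of half-lines. For a split interval of level $k$, (10) gives $|t(x_I)|<2\log(R2^{-k})$. Hence $n_k=0$ if $2^k\ge R$. Otherwise, (11) gives

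$$n_k\le2+2^{k+3}\log(R2^{-k}).$$

Summing this bound, we obtain for every $z\in[1,R]$

$$\sum_{k:\,2^k<z}n_k=O\bigl(z(1+\log(R/z))\bigr)=O(\Phi(z,R)).\tag{12}$$

The choice $z=R$ proves Part 1.

*Part 2.* By Proposition 3, $G<\infty$ almost surely. For a bounded split interval, combine (8) with (10) and cancel $\lambda s(x_I)>0$:

$$\Delta(x_I,x^*)\le G^2|I|^2/8.\tag{13}$$

Suppose that $I$ has level $k$ with $2^k\ge G$, and let $z=t(x^*)-t(x_I)$. Then $\Psi(z)\le G^24^{-k}/8\le1/8$. Since $\Psi$ is convex, vanishes at $0$, and exceeds $1/8$ at $\pm1$, we have $|z|\le1$. On this range $\Psi(z)\ge z^2/2+z^3/6\ge z^2/3$, so $|z|\le G2^{-k}$. By (11),

$$n_k\le2+4G\le6G\quad\text{whenever }2^k\ge G.\tag{14}$$

We claim that the number of calls is $O(1+\Phi(G,R))$. If $G\ge R$, this follows from Part 1, because then $\Phi(G,R)\ge R\log2$. If $G<R$, we add three contributions, each of which is $O(\Phi(G,R))$:

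- The half-lines contribute $O(1+\log R)=O(\Phi(1,R))$.
- The levels with $2^k<G$ are covered by (12).
- The levels with $G\le2^k<R$ contribute at most $6G(1+\log_2(R/G))$, by (14).

Joint concavity gives $\mathbf E\,\Phi(G,R)\le\Phi(\mathbf EG,\mathbf ER)$. Both assertions of Part 2 now follow from Proposition 3 and the inequality $\Phi(Cz,R)\le C\Phi(z,R)$ for $C\ge1$.

*Part 3.* By (5), $t(\mathcal X)\subseteq[t_0,t_0+\log\hat\kappa]$. Hence at most $1+\log\hat\kappa$ half-lines are split. By (11), the levels with $2^k<G$ contribute $O(G\log(e\hat\kappa))$ splits. By (14), the levels with $G\le2^k\le G/\zeta$ contribute $O(G\log(e/\zeta))$.

For $x\ne x^*$, separation gives

$$\Delta(x,x^*)\ge1-\langle B(x),B(x^*)\rangle\ge\zeta^2.$$

By (13), a split interval of level $k$ with $2^k>G/\zeta$ must therefore have $x_I=x^*$. There is at most one such split, because afterwards $t(x^*)$ is a cut point and is interior to no interval of $\mathcal P$. The total is $O(G\log(e\hat\kappa/\zeta))$, and Proposition 3 bounds its expectation. □

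### 4.4 Optimality of the Number of Calls

For the lower bound, an algorithm knows $v$, $A^*$, $\Sigma^*$ and the training sample, and it accesses $\mathcal X$ only through the oracle. It may be randomized and may submit any matrix $Q'$. It *succeeds* if it outputs $x\in\mathcal X$ with $f(x)\le f^*+\delta$. The set $\mathcal X$ is fixed before the training noise is drawn.

**Theorem 7.** *There is an absolute constant $c>0$ with the following property. Let $M=N\ge2$, $D\ge3N+2$, $\lambda\ge1$, $\kappa\ge6$ and $\delta>0$, with $\min\{\lambda\kappa,\lambda/\delta\}\ge10^6$. There exist a demand model, training prices, and a finite family of compact sets $\mathcal X$ with oracles, each having condition number $\kappa$ and $1\le\mathbf E\,l\le4$, for which the following holds. Any algorithm that succeeds with probability at least $1-c$ on every member of the family makes, on some member, at least*

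$$c\,\Phi\bigl(\sqrt{\lambda\kappa},\sqrt{\lambda/\delta}\bigr)$$

*calls in expectation.*

*Proof.* The feasible set will consist of a curve together with isolated points hidden near it at many scales. Put

$$K_0:=\sqrt{\lambda\kappa},\qquad R_0:=\sqrt{\lambda/\delta},\qquad K_1:=\min\{K_0,R_0/2\}\ge500.$$

*Step 1: the model.* Let $p$ and $w$ be half the sum and half the difference of the first two prices. Take $v(x)=x$ and $A^*=0$, and define $\Sigma^*$ by $x^\top\Sigma^*x=p^2$.

As training prices, take the two vectors with $(p,w)=(\kappa,\pm1)/\sqrt2$ and other entries zero, together with the unit vectors $e_3,\dots,e_N$. To obtain $D$ samples, replace one of these vectors by $D-N+1$ copies, each divided by $\sqrt{D-N+1}$. This does not change $W$, and $\tau(\Sigma^*)=\kappa$.

All feasible points will have $p>0$ and will vanish outside the first two coordinates. At such points, (1) gives

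$$\|a\|=\sigma p,\qquad\|b\|^2=p^2/\kappa^2+w^2,\qquad q=p(\xi_1p/\kappa+\xi_2w).$$

Here $\xi_1,\xi_2,\sigma$ are independent, $\xi_1$ and $\xi_2$ are standard normal, and $D\sigma^2$ is chi-squared with $D-N$ degrees of freedom.

For $r\in[0,1]$ and $k>0$, let $X(r,k)$ be the pair of points determined by

$$(p^2,\ p^2/\kappa^2+w^2)=(e^r,e^{-r})/k.\tag{15}$$

The two points differ in the sign of $w$. Both have $p>|w|$, so no price is negative. The minimum of $f$ over the pair is $\Lambda(r)/k$, where

$$\Lambda(r):=\lambda\sigma+\xi_1e^r/\kappa-|\xi_2|\sqrt{1-e^{2r}/\kappa^2}.$$

*Step 2: the family.* Let $S(r):=1-(r-\frac12)^2/(\lambda\kappa)$. This function is concave on $[0,1]$, with values in $[23/24,1]$. The *base curve* is

$$\mathcal X_0:=\bigcup_{r\in[0,1]}X(r,S(r)).$$

Let $\eta_j:=7\cdot4^j/R_0$, and let $J\ge1$ be the number of integers $j\ge0$ with $K_1\eta_j\le6$. For $0\le j<J$, a *candidate* of scale $j$ is a pair

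$$X\bigl(r,\ S(r)(1+\eta_j^2/8)\bigr),\qquad r\in\eta_j\mathbf Z\cap[0,1].$$

Distinct candidates are disjoint. The family consists of all unions of $\mathcal X_0$ with a collection of candidates. The oracle returns the lexicographically first minimizer lying in $\mathcal X_0$ if there is one, and the lexicographically first minimizer otherwise.

Since $\|b\|/p=e^{-r}$, every member has condition number $\kappa$. By (15), $1\le l\le2+2\sigma$, so $1\le\mathbf E\,l\le4$.

Put $n:=K_1J$. If $K_1=K_0$, then $J=\Omega(\log(1+R_0/K_0))$. Otherwise $n\ge R_0/2$. In both cases

$$n=\Omega(\Phi(K_0,R_0)).\tag{16}$$

*Step 3: candidates that improve on the base curve.* Let $\mathcal E$ be the event that $\sigma\in[1/2,2]$ and $|\xi_1|,|\xi_2|\le\epsilon$, where $\epsilon$ is a small absolute constant. Since $D-N\ge\max\{6,2D/3\}$, Chebyshev's inequality gives $P(\sigma\in[1/2,2])\ge1/7$. Hence $P(\mathcal E)\ge c_0$ for an absolute constant $c_0>0$. Fix a training sample in $\mathcal E$, and let $\varphi:=\Lambda/S$.

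Direct differentiation shows that $(1/S)''\in[2/(\lambda\kappa),3/(\lambda\kappa)]$ and $(1/S)'(1/2)=0$. Thus $(\lambda\sigma/S)''\in[1/\kappa,6/\kappa]$. The function $\Lambda-\lambda\sigma$ is $O(\epsilon)$, and its first two derivatives are $O(\epsilon/\kappa)$, because $e^r/\kappa<1/2$. As $\lambda\ge1$, the first two derivatives of $(\Lambda-\lambda\sigma)/S$ are also $O(\epsilon/\kappa)$. For small enough $\epsilon$, we therefore have

$$\frac\lambda4\le\varphi\le3\lambda,\qquad\frac1{2\kappa}\le\varphi''\le\frac7\kappa,\qquad|\varphi'(1/2)|\le\frac1{8\kappa}.$$

It follows that $\varphi$ attains its minimum $\varphi^*=\min_{\mathcal X_0}f$ at some $r^*\in[1/4,3/4]$, and

$$\frac{(r-r^*)^2}{4\kappa}\le\varphi(r)-\varphi^*\le\frac{4(r-r^*)^2}\kappa.\tag{17}$$

The minimum of $f$ over a candidate of scale $j$ at position $r$ is $V=\varphi(r)/(1+\eta_j^2/8)$. Call the candidate *improving* if $V<\varphi^*$. In that case $\varphi(r)-\varphi^*\le3\lambda\eta_j^2/8$, so $|r-r^*|\le2K_0\eta_j$ by (17). Each scale thus has at most $\min\{4K_0+1,R_0/7+1\}\le5K_1$ improving candidates, and there are at most $5n$ in all.

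Call a candidate *marked* if

$$K_1\eta_j/48\le r-r^*\le K_1\eta_j/24.$$

This range of $r$ lies in $[0,1]$ and contains at least $K_1/48-1\ge K_1/96$ multiples of $\eta_j$. The number $m$ of marked candidates therefore satisfies $m\ge n/96\ge4$. By (17) and $\eta_j\le1$, every marked candidate has

$$V\le\varphi(r)-\frac{\lambda\eta_j^2}{36}\le\varphi^*+\frac{\lambda\eta_j^2}{144}-\frac{\lambda\eta_j^2}{36}=\varphi^*-\frac{\lambda\eta_j^2}{48}<\varphi^*-\delta.\tag{18}$$

Two distinct marked candidates of scales $j'\le j$ have positions at distance at least $\eta_j$. This is clear if $j'=j$. If $j'<j$, the distance is at least $K_1\eta_j/48-K_1\eta_j/96\ge\eta_j$.

*Step 4: one query exposes at most one marked candidate.* Say that a query *exposes* a candidate if the query's minimum over that candidate is strictly less than its minimum over $\mathcal X_0$.

On the $(p,w)$-plane, any query has the form $\alpha_1p^2+\alpha_2w^2+\alpha_3pw$. Its minimum over the sign of $w$ is

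$$\psi=\alpha_1p^2+\alpha_2w^2-|\alpha_3|\sqrt{p^2w^2}.$$

This is a convex function of $(p^2,w^2)$, and hence of the vector (15).

Take two marked candidates $X(r,k)$ and $X(r',k')$, of scales $j\ge j'$. Let $z$ and $z'$ be their vectors (15). The convex combination $(kz+k'z')/(k+k')$ has the form (15), with $\bar r=(r+r')/2$ and

$$\bar k=\frac{k+k'}{2\cosh((r-r')/2)}\le\frac{(1+\eta_j^2/8)\,S(\bar r)}{1+(r-r')^2/8}\le S(\bar r).$$

Along the segment $[z,z']$, the position stays in $[0,1]$, and $k>S(r)$ holds at $z$. By continuity, some point of the segment satisfies $k=S(r)$ and so represents a pair in $\mathcal X_0$. At that point $\psi\le\max\{\psi(z),\psi(z')\}$. The query therefore cannot expose both candidates.

*Step 5: a random member of the family.* Include each candidate in $\mathcal X$ with probability $1/(10n)$, independently of the other candidates and of the training sample. For our fixed sample in $\mathcal E$, let $\mathcal B$ be the event that exactly one improving candidate is included and that it is marked. Then

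$$P(\mathcal B)\ge\frac n{96}\cdot\frac1{10n}\Bigl(1-\frac1{10n}\Bigr)^{5n}\ge\frac1{1920}.$$

Condition on $\mathcal B$, on the included non-improving candidates, and on the algorithm's random bits. The included marked candidate is uniform among the $m$ possibilities. By (18), a successful output must belong to it.

Let $\mathcal X'$ be $\mathcal X$ with this candidate removed. This set is the same for all $m$ possibilities. Run the algorithm on $\mathcal X'$, allowing at most $m/4$ calls. By Step 4, at most $m/4+1\le m/2$ marked candidates are exposed in this run or contain its output.

Adding an unexposed candidate does not change the oracle's answer. For each of the remaining possibilities, the run on $\mathcal X$ therefore either fails or makes more than $m/4\ge n/384$ calls.

Removing the conditioning, this outcome has probability at least $c_0/3840$. If the algorithm fails with probability at most $c_0/7680$ on each member, then its expected number of calls, averaged over the family, is $\Omega(n)$. Together with (16), this proves the theorem. □

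In the range covered by Theorem 7, the expected bound in Theorem 6(2) is optimal up to a constant factor when $N$ is fixed. It is also optimal uniformly in $N$ when $\kappa\ge\sqrt N\log(eN)$.

For $\kappa\ge\sqrt N$, the two bounds differ by a factor $O(\sqrt{\log(eN)})$. This case includes every instance whose training prices are feasible, since then

$$N=\sum_d\|b(x_d)\|^2\le\frac{\kappa^2}{\tau(\Sigma^*)^2}\sum_dx_d^\top\Sigma^*x_d=\kappa^2.$$

Finally, taking $\kappa\ge1/\delta$ in Theorem 7 shows that the worst-case bound $O(1+R)$ in Theorem 6(1) is optimal as well.

## 5 Related Work

The formulation (2), the oracle assumption, and the reduction to a search over the ratio $\|b\|/\|a\|$ are due to [Yabe *et al.*, 2017]. Their bound holds for every sample and has no factor $K$, but it concerns local optima. Theorem 7 shows that no global method can have such a bound. Later work on robust pricing includes randomized prices [Guan and Mišić, 2023] and certified algorithms for budgeted uncertainty [Shao, 2026]. For convex robust problems, [Ben-Tal *et al.*, 2015] give reductions to a nominal solver with a number of calls polynomial in $1/\delta$.

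The objective (2) is a concave function of the three quantities $q$, $\|a\|^2$ and $\|b\|^2$. Parametric and conical methods for related products appear in [Kuno and Konno, 1991; Jaumard *et al.*, 1997]. Approximation schemes for low-rank objectives over polytopes [Goyal *et al.*, 2011; Mittal and Schulz, 2013] have polynomial dependence on the inverse accuracy. The rate $\delta^{-1/2}$ goes back to the sandwich algorithm [Burkard *et al.*, 1991]. The design of Algorithm 1 and Theorem 6(1) adapt these classical ideas.

It is also known that second-order bounds leave few cells per level when the objective grows quadratically [Du and Kearfott, 1994; Munos, 2011]. Those analyses assume the growth. Lemma 2 and Proposition 3 derive it, with a quantitative tail bound, from the statistical model.

Our analysis is a form of smoothed analysis [Spielman and Teng, 2004]. The closest result is that of [Kelner and Nikolova, 2007], who prove polynomial smoothed complexity for low-rank quasi-concave minimization over integral polytopes by counting the vertices of a projection. Perturbations also isolate optima in discrete problems [Beier and Vöcking, 2006] and yield generic quadratic growth in semialgebraic ones [Drusvyatskiy *et al.*, 2016]. Theorem 6(2) requires no polyhedral, integral or semialgebraic structure. Its factor $K$ also involves no perturbation magnitude, because the robust penalty and the estimation error scale together.

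## 6 Example: Linear Demand on a Price Grid

Consider linear demand on a grid, as in the simulations of [Yabe *et al.*, 2017]. Let $v(x)=(x^\top,1)^\top$, and let each price range over $L\ge2$ equally spaced values from $0.6$ to $1$. Suppose that:

- there are $D\ge3N+2$ training prices, all on the grid;
- the eigenvalues of their empirical covariance $\Gamma$ lie between two positive constants;
- $\Sigma^*\succ0$ has a bounded ratio of extreme eigenvalues.

Let $\bar x$ be the mean training price, and put $z_x:=\Gamma^{-1/2}(x-\bar x)$. Then

$$b(x)^\top b(y)=(1+z_x^\top z_y)/D,\qquad\|z_x\|^2=O(M).$$

We also have $\tau(\Sigma^*)^2\le DM\|\Sigma^*\|$ and $x^\top\Sigma^*x=\Omega(M\|\Sigma^*\|)$. Hence $\kappa=O(\sqrt M)$.

For distinct grid points $x$ and $y$, the squared sine of the angle between $b(x)$ and $b(y)$ is at least

$$\frac{\|z_x-z_y\|^2}{(1+\|z_x\|^2)(1+\|z_y\|^2)}=\Omega\bigl((LM)^{-2}\bigr).$$

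Since $1-|\cos|\ge\frac12\sin^2$, the grid is $\zeta$-separated with $\zeta=\Omega(1/(LM))$. By Theorem 6(3), for every true coefficient matrix, Algorithm 1 finds an exact robust optimum with

$$O\bigl((1+\sqrt\lambda)\,M^{1/4}\log^{3/2}(LM)\bigr)$$

oracle calls in expectation. Like the bound of [Yabe *et al.*, 2017], this counts calls of an exact oracle and excludes the oracle's own running time.

## 7 Summary

The estimation error that motivates robust price optimization also makes the robust problem easier to solve. Under the model and oracle of [Yabe *et al.*, 2017], a global optimum can be certified with an expected number of calls that is logarithmic in the accuracy, and found exactly on price grids. For $\lambda\ge1$ and large $\lambda\kappa$, the dependence on $\delta$, $\lambda$ and $\kappa$ is optimal in fixed dimension. We have not determined whether the term $\sqrt N\log(e\kappa)$ in $K$ is necessary, or what the optimal bound is for $\lambda<1$.

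## References

[Anderson, 2003] T. W. Anderson. *An Introduction to Multivariate Statistical Analysis*. Wiley, third edition, 2003.

[Beier and Vöcking, 2006] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4), 2006.

[Ben-Tal *et al.*, 2015] A. Ben-Tal, E. Hazan, T. Koren, and S. Mannor. Oracle-based robust optimization via online learning. *Operations Research*, 63(3), 2015.

[Burkard *et al.*, 1991] R. E. Burkard, H. W. Hamacher, and G. Rote. Sandwich approximation of univariate convex functions with an application to separable convex programming. *Naval Research Logistics*, 38, 1991.

[Caffarelli and Cabré, 1995] L. A. Caffarelli and X. Cabré. *Fully Nonlinear Elliptic Equations*. American Mathematical Society, 1995.

[Davidson and Szarek, 2001] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1. North-Holland, 2001.

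[Drusvyatskiy *et al.*, 2016] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM Journal on Optimization*, 26(1), 2016.

[Du and Kearfott, 1994] K. Du and R. B. Kearfott. The cluster problem in multivariate global optimization. *Journal of Global Optimization*, 5, 1994.

[Falk and Soland, 1969] J. E. Falk and R. M. Soland. An algorithm for separable nonconvex programming problems. *Management Science*, 15(9), 1969.

[Goyal *et al.*, 2011] V. Goyal, L. Genc-Kaya, and R. Ravi. An FPTAS for minimizing the product of two non-negative linear cost functions. *Mathematical Programming*, 126, 2011.

[Guan and Mišić, 2023] X. Guan and V. V. Mišić. Randomized robust price optimization. arXiv:2306.09659, 2023.

[Halko *et al.*, 2011] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53(2), 2011.

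[Ito and Fujimaki, 2016] S. Ito and R. Fujimaki. Large-scale price optimization via network flow. In *Advances in Neural Information Processing Systems*, 2016.

[Ito and Fujimaki, 2017] S. Ito and R. Fujimaki. Optimization beyond prediction: Prescriptive price optimization. In *Proceedings of KDD*, 2017.

[Jaumard *et al.*, 1997] B. Jaumard, C. Meyer, and H. Tuy. Generalized convex multiplicative programming via quasiconcave minimization. *Journal of Global Optimization*, 10, 1997.

[Kelner and Nikolova, 2007] J. A. Kelner and E. Nikolova. On the hardness and smoothed complexity of quasi-concave minimization. In *Proceedings of FOCS*, 2007.

[Kuno and Konno, 1991] T. Kuno and H. Konno. A parametric successive underestimation method for convex multiplicative programming problems. *Journal of Global Optimization*, 1(3), 1991.

[Mittal and Schulz, 2013] S. Mittal and A. S. Schulz. An FPTAS for optimizing a class of low-rank functions over a polytope. *Mathematical Programming*, 141, 2013.

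[Munos, 2011] R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. In *Advances in Neural Information Processing Systems*, 2011.

[Shao, 2026] Z. Y. E. Shao. A certifying MCKP framework for Γ-robust discrete pricing. arXiv:2603.18653, 2026.

[Spielman and Teng, 2004] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3), 2004.

[Yabe *et al.*, 2017] A. Yabe, S. Ito, and R. Fujimaki. Robust quadratic programming for price optimization. In *Proceedings of IJCAI*, 2017.
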